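# When Does Training the Encoder Beat Weight Tying? Thresholds at Widths $d^2/3$ and $d^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak training of a two-layer ReLU autoencoder freezes a random decoder and optimizes the encoder. At large width it fits the training set. Yet a scaled copy of the decoder is already a good encoder: with input dimension $d$ and width $m$, it reconstructs every unit vector to error $O(\sqrt{d/m})$ without training.

We ask whether any encoder does better. For a Gaussian decoder and a network without biases, we determine the exponent of the optimal worst-case error, with no restriction on the encoder weights. There are three phases in $\gamma=m/d^2$:

1. For $\gamma<1/3$, the untrained copy is optimal up to a polylogarithmic factor.
2. For $1/3<\gamma<1$, the optimal error is $d^{-\gamma/(1-\gamma)+o(1)}$.
3. For $\gamma>1$, some encoder reconstructs every input exactly.

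The optimal training loss detects neither transition, since every finite data set can be fitted at width $5d$. When both layers are free, width $2d$ suffices for exact reconstruction.

## 1 Introduction

Convergence proofs for wide two-layer networks often keep the output layer at its random initial value [5]. For a scalar output this costs little in expressive power, because the ReLU is homogeneous and only the signs of the output weights matter. An autoencoder has $d$ outputs. Freezing its decoder fixes $m$ directions in $\mathbb R^d$, and every reconstruction must be a nonnegative combination of them.

Nguyen, Wong and Hegde [1] compared three regimes for autoencoders. They proved linear convergence on a finite sample for *weak training*, which updates only the encoder, and for *joint training*, which updates both layers. Their sufficient width is much smaller for joint training. They also showed that an untrained *weight-tied* network with Gaussian weights has expected squared error $(2d+3)/m$ on any fixed unit input.

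The tied encoder is one of those available to weak training. This suggests a question: *given a random decoder, how much better than its own transpose is the best encoder?* Convergence theorems do not answer it, because they concern finitely many inputs and weights near initialization.

**Our contributions.** We measure an encoder by its largest error on the unit sphere.

1. We prove a lower bound for all encoders, and hence for every training algorithm and sample size. Below width $d^2/3$ it matches weight tying up to logarithms. For $m\le d^{3/2}/\log d$ it matches up to a constant.
2. We prove that encoders with the matching exponent exist between widths $d^2/3$ and $d^2$. Exact reconstruction becomes possible at $(1+o(1))d^2$.
3. For the Rademacher decoder used in [1], we show that tying is optimal up to logarithms until width $d^2/(2\log^2d)$, and that width $5d^2$ permits exact reconstruction.
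4. We deduce that, for a Gaussian decoder below the exact threshold, weak training cannot drive the population loss to zero at a linear rate.

**Techniques.** Three ideas are involved.

(i) An encoder can cancel its nonlinearity by giving many neurons nearly the same direction. We choose a Gaussian input distribution under which only about $m/d$ neurons share any direction. This is a regularized form of Forster's transform [6], known in statistics as the regularized Tyler estimator [13].

(ii) High-degree terms of the ReLU kernel isolate these groups of neurons. The error is then controlled by $\|A_S^+\|_F^2$, over decoder submatrices $A_S$ with about $\gamma d$ columns. The bulk singular values contribute order $d$, and the smallest contributes at most $d^{2\gamma/(1-\gamma)+o(1)}$. These quantities cross at $\gamma=1/3$.

(iii) The upper bound needs about $d$ disjoint groups of decoder columns, each with a nearly vanishing positive combination. We plant the groups and couple the result to an ordinary Gaussian matrix. The coupling hides a sample in a list of independent candidates, an idea from channel simulation [7].

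## 2 Overview of main results

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or operator norm, the Frobenius norm and the nuclear norm. The matrix $A_S$ consists of the columns of $A$ indexed by $S$, and $A^+$ is the pseudoinverse. Constants $c,C>0$ may change between lines and depend on fixed parameters such as $\gamma$. The notation $X\lesssim Y$ means $X\le(\log d)^CY$. The width is a function $m=m(d)\ge d$, and "w.h.p." means with probability tending to one as $d\to\infty$.

### 2.1 Two-layer autoencoders

Let $\phi(t)=\max(t,0)$, applied entrywise. For $A=[a_1,\dots,a_m]$ and $W=[w_1,\dots,w_m]$ in $\mathbb R^{d\times m}$, define

$$f_W(x)=A\phi(W^\top x),\qquad \operatorname{err}(W)=\max_{\|x\|=1}\|x-f_W(x)\|,\qquad \mathcal E(A)=\inf_W\operatorname{err}(W).$$

A *Gaussian decoder* has independent $\mathcal N(0,1/d)$ entries. A *Rademacher decoder* has independent uniform entries in $\{\pm1/\sqrt d\}$. Rescaling $A$ leaves $\mathcal E(A)$ unchanged, so the factor $1/\sqrt{md}$ of [1] plays no role.

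**Remark 2.1 (Biases).** As in [1], there are no biases. This matters on a bounded domain, where large biases can keep all neurons active. For relative error over $\{\|x\|\ge1\}$, our lower bounds also hold with biases, since $f(tx)/t$ tends to the bias-free network as $t\to\infty$.

### 2.2 Optimal reconstruction error

For $0\le\gamma<1$, put

$$\theta(\gamma)=\max\Bigl\{\frac12,\ \frac{\gamma}{1-\gamma}\Bigr\}.$$

**Theorem 2.1 (Consequence of Theorems 4.1, 4.2 and 5.1).** *Let $A$ be a Gaussian decoder, with $m/d\to\infty$ and $m/d^2\to\gamma$. If $\gamma<1$, then*

$$\frac{\log\mathcal E(A)}{\log(d/m)}\longrightarrow\theta(\gamma)\quad\text{in probability}.$$

*If $\gamma>1$, then w.h.p. some $W$ satisfies $f_W(x)=x$ for all $x\in\mathbb R^d$.*

The encoders that beat tying come from an existence proof. We do not claim that gradient descent finds them. The constants $1/3$ and $1$ are proved for Gaussian decoders only.

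**Comparisons with existing work.** Table 1 places the theorem among the three regimes of [1].

| Regime | Width | Worst-case error | Reference |
|---|---|---|---|
| Tied, untrained | $m\ge d$ | $O(\sqrt{d/m})$ | [1] for a fixed input; Theorem 5.1 |
| Best encoder | $m/d\to\infty$, $\gamma\le1/3$ | $(d/m)^{1/2+o(1)}$ | This work |
| Best encoder | $1/3<\gamma<1$ | $d^{-\gamma/(1-\gamma)+o(1)}$ | This work |
| Best encoder | $\gamma>1$ | $0$ | This work |
| Both layers free | $m=2d$ | $0$ | $A=W=[I,-I]$ |

*Table 1: Reconstruction error. The decoder is Gaussian in the first four rows.*

Approximate inversion of a random ReLU layer by its transpose is well known [2], as is uniform concentration for such layers at linear width [4]. Wendel's theorem [16] shows that Gaussian columns generate $\mathbb R^d$ as a cone once their number exceeds about $2d$. Above that width, we know of no earlier lower bound on $\mathcal E(A)$.

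O'Neill, Gumran and Klindt [9] prove that a one-layer encoder cannot recover all sparse codes of a given dictionary. Our lower bound is quantitative and allows any code that reconstructs the input. Shevchenko et al. [12] optimize both layers at proportional width for Gaussian data. Tinaz, Xie and Soltanolkotabi [14] show that joint training of two ReLU units learns a scalar linear function. Xie [17] determines when a Gaussian ReLU *encoder* is injective, which happens at linear width. Rademacher and Shu [11] show that a wide Gaussian matrix has a very ill-conditioned square submatrix. Our upper bound needs rectangular submatrices, positive coefficients, the sharp exponent and disjoint groups that use almost all columns.

## 3 The ReLU Kernel Under an Adapted Input Distribution

Fix $\epsilon\in(0,1)$. In this section $W$ is *generic*, meaning that any $d$ of its columns are linearly independent. The first lemma is a case of the existence theorem in [13]; we include a short proof.

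**Lemma 3.1.** *There is $P\succ0$ such that $z_r=P^{1/2}w_r$ and $u_r=z_r/\|z_r\|$ satisfy*

$$P\preceq I,\qquad\operatorname{tr}P=\epsilon d,\qquad\sum_{r=1}^m u_ru_r^\top\preceq\frac{m}{(1-\epsilon)d}I.\tag{3.1}$$

*Proof.* Put $\lambda=(1-\epsilon)d/m$ and

$$\Phi(P)=\lambda\sum_r\log(w_r^\top Pw_r)-\log\det P+\operatorname{tr}P.$$

For $|S|=d$, Hadamard's inequality gives $\prod_{r\in S}w_r^\top Pw_r\ge\det(W_S)^2\det P$. Taking logarithms and averaging over $S$ yields

$$\Phi(P)\ge\operatorname{tr}P-\epsilon\log\det P-C_W,$$

with $C_W$ independent of $P$. Hence $\Phi$ has a positive definite minimizer. Multiplying $\nabla\Phi(P)=0$ by $P^{1/2}$ on both sides gives $\lambda\sum_ru_ru_r^\top+P=I$, which implies (3.1). ∎

Write $Z=[z_1,\dots,z_m]$ and $\rho_{rl}=\langle u_r,u_l\rangle$. For $g\sim\mathcal N(0,I)$, let

$$M^2=\mathbb E\Bigl\|\sum_ra_r|\langle z_r,g\rangle|\Bigr\|^2.$$

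For odd $k$, let $T_k$ be the linear map from $(\mathbb R^d)^{\otimes k}$ to $\mathbb R^{d\times d}$ given by $T_k(V)=\sum_r\langle u_r^{\otimes k},V\rangle a_rz_r^\top$. Its Hilbert–Schmidt norm satisfies

$$\|T_k\|_F^2=\sum_{r,l}\langle a_r,a_l\rangle\|z_r\|\|z_l\|\rho_{rl}^{k+1}.\tag{3.2}$$

**Lemma 3.2.** *For every odd $k$, we have $\|T_k\|_F^2\le4k^3M^2$.*

*Proof.* The arc-cosine formula [3] gives

$$\mathbb E|\langle u_r,g\rangle\langle u_l,g\rangle|=K(\rho_{rl}),\qquad K(\rho)=\tfrac2\pi\bigl(\rho\arcsin\rho+\sqrt{1-\rho^2}\bigr).$$

The function $K$ is even, $K(0)>0$, and $K''(\rho)=\frac2\pi(1-\rho^2)^{-1/2}$. Its Taylor coefficients are therefore nonnegative, and that of $\rho^{k+1}$ is

$$\frac{2}{\pi k(k+1)}\binom{k-1}{(k-1)/2}2^{1-k}\ge\frac1{4k^3}.$$

Expand $M^2=\sum_{r,l}\langle a_r,a_l\rangle\|z_r\|\|z_l\|K(\rho_{rl})$ in this series. Every term is a nonnegative multiple of a squared norm, and one of them is a multiple of (3.2). ∎

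**Lemma 3.3.** *Let $x\sim\mathcal N(0,P)$, and define $\delta\ge0$ by $\mathbb E\|x-f_W(x)\|^2=\delta^2\,\mathbb E\|x\|^2$. If $\|AZ^\top\|_*\le QM$, then $\delta\ge\frac12\min\{1,\sqrt{\epsilon d}/Q\}$.*

*Proof.* Write $x=P^{1/2}g$ and $\phi(t)=(t+|t|)/2$. Odd and even functions of $g$ are orthogonal, so

$$\delta^2\epsilon d=\|P^{1/2}-\tfrac12AZ^\top\|_F^2+\tfrac14M^2.$$

Suppose $\delta\le1/2$. Cauchy–Schwarz gives $\langle P^{1/2},\frac12AZ^\top\rangle\ge(1-\delta)\epsilon d\ge\epsilon d/2$. Since $\|P\|\le1$,

$$\epsilon d\le\|AZ^\top\|_*\le QM\le2Q\delta\sqrt{\epsilon d}.\qquad∎$$

## 4 Weakly-trained Autoencoders

### 4.1 Lower bound

The lower bound holds in mean square, under a Gaussian distribution that depends on the encoder and has effective rank proportional to $d$.

**Theorem 4.1 (Lower bound for every encoder).** *In each case below, there are constants $\epsilon,c,C>0$ such that the following holds w.h.p. For every $W$, there is $0\preceq P\preceq I$ with $\operatorname{tr}P=\epsilon d$ such that $x\sim\mathcal N(0,P)$ satisfies*

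$$\mathbb E\|x-f_W(x)\|^2\ge\delta_0^2\,\mathbb E\|x\|^2.$$

*In particular, $\mathcal E(A)\ge\delta_0$.*

*(a) The decoder is Gaussian, $m\le\gamma d^2$ with $0<\gamma<\alpha<1$ fixed, and*

$$\delta_0=(\log d)^{-C}\sqrt{d/m}\;d^{1/2-\theta(\alpha)}.$$

*(b) The decoder is Gaussian or Rademacher, $m\le d^2/(2\log^2d)$, and $\delta_0=(\log d)^{-C}\sqrt{d/m}$.*

*(c) The decoder is Gaussian or Rademacher, $m\le d^{3/2}/\log d$, and $\delta_0=c\sqrt{d/m}$.*

We need two auxiliary results. The first contains all that we use about the decoder, and is proved in Appendix B.1. Put $s_0=d/\log^2d$.

**Lemma 4.1.** *Let $m\le d^2$ and fix $\alpha\in(0,1)$. The following hold w.h.p.*

*(i) For either decoder, all entries of $A^\top A-I$ have magnitude at most $C\sqrt{(\log d)/d}$, and $\sigma_{\min}(A_S)\ge1/2$ whenever $|S|\le s_0$.*

*(ii) For a Gaussian decoder and every $|S|\le\alpha d$, the matrix $A_S$ has full column rank, $\|A_S\|\lesssim1$, and $\|A_S^+\|_F\le\Lambda:=(\log d)^Cd^{\theta(\alpha)}$.*

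For a unit vector $v$, define the cap

$$\mathcal C(v,\tau)=\{r:|\langle v,u_r\rangle|\ge1-\tau\}.$$

The second result bounds the weights of neurons whose caps have well-conditioned decoder columns.

**Lemma 4.2 (Localization).** *Let $\tau\in(0,1)$, and let $k\ge8\tau^{-2}\log(4m)$ be odd. Suppose that for each $r\in J\subseteq[m]$, the matrix $A_{\mathcal C(u_r,\tau)}$ has full column rank and smallest singular value at least $\sigma$. Then*

$$\sigma^2\|Z_J\|_F^2\le4\|T_k\|_F^2+4m\|A\|^2e^{-\tau k}\|Z\|_F^2.$$

*Proof.* Let $h$ be a standard complex Gaussian vector. Put $\xi_r=h^\top u_r$, $\psi_r=\xi_r^k/\sqrt{k!}$ and $\Psi=\operatorname{diag}(\psi)$. Wick's formula gives $\mathbb E\psi_r\overline{\psi_l}=\rho_{rl}^k$. Consequently,

$$\mathbb E\|\psi\|^2=m,\qquad\mathbb E\|A\Psi Z^\top\|_F^2=\|T_k\|_F^2.$$

Let $\Omega_r$ be the event that

$$|\xi_r|^2\ge k/2\qquad\text{and}\qquad\max_l|\xi_l-\rho_{rl}\xi_r|^2\le\log(4m).$$

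The differences in the second condition are complex Gaussians of variance at most one, jointly independent of $\xi_r$. That condition has probability at least $3/4$. Under the measure with density $|\psi_r|^2$, the variable $|\xi_r|^2$ has the Gamma law with mean and variance $k+1$. Since $k\ge10$, Chebyshev's inequality gives the first condition probability at least $2/3$ under this measure. Hence

$$\mathbb E\bigl[|\psi_r|^2\mathbf 1_{\Omega_r}\bigr]\ge1/2.\tag{4.1}$$

On $\Omega_r$, every $l\notin\mathcal C(u_r,\tau)$ satisfies

$$|\xi_l|\le(1-\tau)|\xi_r|+\sqrt{\log(4m)}\le(1-\tau/2)|\xi_r|.\tag{4.2}$$

Fix $h$ and let $R=\{r\in J:\Omega_r\text{ holds}\}$. If $R$ is nonempty, choose $r_*\in R$ minimizing $|\xi_{r_*}|$, and put $S=\mathcal C(u_{r_*},\tau)$. By (4.2), we have $R\subseteq S$ and $|\psi_l|^2\le e^{-\tau k}\|\psi\|^2$ for $l\notin S$. Therefore

$$\sigma^2\sum_{r\in R}|\psi_r|^2\|z_r\|^2\le\Bigl\|\sum_{r\in S}\psi_ra_rz_r^\top\Bigr\|_F^2\le2\|A\Psi Z^\top\|_F^2+2\|A\|^2e^{-\tau k}\|\psi\|^2\|Z\|_F^2.$$

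The outer inequality also holds when $R$ is empty. Take expectations and apply (4.1). ∎

*Proof of Theorem 4.1.* Work on the event of Lemma 4.1. It suffices to treat generic $W$. Indeed, such matrices are dense, the admissible $P$ form a compact set, and both expectations are continuous in $(W,P)$. The bound on $\mathcal E(A)$ follows by homogeneity of $f_W$.

Take $\epsilon=1/10$ in (b) and (c). In (a), take $\epsilon\le1/10$ with $\gamma\le(1-\epsilon)^3\alpha$. Use the notation of Section 3. By (3.1),

$$|\mathcal C(v,\tau)|\le\frac{m}{(1-\epsilon)(1-\tau)^2d}.\tag{4.3}$$

Also $\|A\|^2\le\|A\|_F^2\le4m$, so every $J\subseteq[m]$ satisfies

$$\|A_JZ_J^\top\|_*\le2\sqrt m\,\|Z_J\|_F.\tag{4.4}$$

**Part (c).** By (3.1), $\sum_l\rho_{rl}^2\le2m/d$. Bounding row sums shows that the matrix $(\langle a_r,a_l\rangle\rho_{rl}^2)_{r,l}$ differs from $I$ by at most $C(m/d)\sqrt{(\log d)/d}=o(1)$ in operator norm. Thus $\|Z\|_F^2\le2\|T_1\|_F^2\le8M^2$. Apply (4.4) and Lemma 3.3.

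**Part (b).** By (4.3), each cap $\mathcal C(v,\epsilon)$ has at most $s_0$ elements. Apply Lemma 4.2 with $J=[m]$, $\tau=\epsilon$, $\sigma=1/2$ and an odd $k$ of order $\log d$, large enough to absorb the last term. Lemma 3.2 then gives $\|Z\|_F\lesssim M$, and we conclude as in (c).

**Part (a).** By Lemma 3.3, it suffices to prove

$$\|AZ^\top\|_*\lesssim\Lambda\sqrt{m/d}\;M.\tag{4.5}$$

By (4.3), every unit $v$ satisfies $|\mathcal C(v,\epsilon)|\le\alpha d$ and $|\mathcal C(v,4\epsilon)|\le4d$. We also use the triangle inequality for the distance $\min\|v\pm v'\|$, in the form

$$|\langle v,v'\rangle|\ge1-t,\quad|\langle v',v''\rangle|\ge1-t\quad\Longrightarrow\quad|\langle v,v''\rangle|\ge1-4t.\tag{4.6}$$

*Step 1: a crude bound on all weights.* Choose an odd $k=O(\log d)$ with $k\ge8\epsilon^{-2}\log(4m)$ and $e^{-\epsilon k}\le(32m^4\Lambda^2)^{-1}$. Lemma 4.2 with $J=[m]$, $\tau=\epsilon$ and $\sigma=1/\Lambda$ gives $\|Z\|_F^2\le8\Lambda^2\|T_k\|_F^2$. Hence

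$$e^{-\epsilon k}\|Z\|_F^2\lesssim m^{-4}M^2.\tag{4.7}$$

*Step 2: light neurons.* Put $\tau=1/(8k)$, so that $4\tau\le\epsilon$. Call $r$ *light* if $|\mathcal C(u_r,\tau)|\le s_0$, and *heavy* otherwise. Let $J$ be the set of light neurons.

Apply Lemma 4.2 to $J$, with $\sigma=1/2$ and the smallest odd $k'\ge8\tau^{-2}\log(4m)$. Here $k'=O(\log^3d)$ and $\tau k'\ge\epsilon k$. Lemma 3.2 and (4.7) give $\|Z_J\|_F\lesssim M$. Thus

$$\|A_JZ_J^\top\|_*\lesssim\sqrt m\,M.\tag{4.8}$$

*Step 3: grouping the heavy neurons.* Choose a maximal family $v_1,\dots,v_q$ of directions of heavy neurons whose caps $\mathcal C(v_j,\tau)$ are pairwise disjoint. Then $q\le m/s_0$. By maximality and (4.6), the heavy neurons can be partitioned into sets

$$H_j\subseteq\mathcal C(v_j,4\tau)\subseteq S_j:=\mathcal C(v_j,\epsilon).$$

If $|\langle v_i,v_j\rangle|\ge1-\epsilon$, then $\mathcal C(v_i,\tau)\subseteq\mathcal C(v_j,4\epsilon)$. For fixed $j$, disjointness allows at most $4d/s_0$ such indices $i$. Therefore

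$$\sum_i|\langle v_i,v_j\rangle|^k\le4d/s_0+me^{-\epsilon k}\lesssim1.$$

The Gram matrix of the tensors $v_j^{\otimes k}$ thus has norm $\lesssim1$, and

$$\sum_j\|T_k(v_j^{\otimes k})\|_F^2\lesssim\|T_k\|_F^2\lesssim M^2.$$

Put $B_j=\sum_{r\in S_j}\langle v_j,u_r\rangle^ka_rz_r^\top$. It differs from $T_k(v_j^{\otimes k})$ by at most $\|A\|e^{-\epsilon k}\|Z\|_F$ in Frobenius norm. By (4.7),

$$\sum_j\|B_j\|_F^2\lesssim M^2.\tag{4.9}$$

*Step 4: inverting within each group.* For $r\in H_j$, we have $|\langle v_j,u_r\rangle|^k\ge1-4\tau k=1/2$. Let $D_j$ be the diagonal matrix indexed by $S_j$, with entries $\langle v_j,u_r\rangle^{-k}$ on $H_j$ and zero elsewhere. Then $\|D_j\|\le2$. Since $A_{S_j}$ has full column rank,

$$A_{H_j}Z_{H_j}^\top=A_{S_j}D_jA_{S_j}^+B_j.$$

Its nuclear norm is at most $2\|A_{S_j}\|\|A_{S_j}^+\|_F\|B_j\|_F\lesssim\Lambda\|B_j\|_F$. Cauchy–Schwarz and (4.9) give

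$$\sum_j\|A_{H_j}Z_{H_j}^\top\|_*\lesssim\Lambda\sqrt q\,M\lesssim\Lambda\sqrt{m/d}\;M.$$

Together with (4.8) and $\Lambda\ge\sqrt d$, this proves (4.5). ∎

### 4.2 Upper bound

**Theorem 4.2 (Encoders at quadratic width).** *Fix $\gamma>0$ and let $m\ge\gamma d^2$. Each statement holds w.h.p.*

*(a) For a Gaussian decoder, $\gamma<1$ and any fixed $0<b<\gamma/(1-\gamma)$, we have $\mathcal E(A)\le Cd^{-b}$.*

*(b) For a Gaussian decoder and $\gamma>1$, some $W$ has $\operatorname{err}(W)=0$.*

*(c) For a Rademacher decoder and $\gamma\ge5$, some $W$ has $\operatorname{err}(W)=0$.*

The first lemma turns nearly vanishing positive combinations of columns into an encoder.

**Lemma 4.3.** *Let $Y=[y_1,\dots,y_q]$ be a rank-$d$ column submatrix of $A$. Let $b_1,\dots,b_q\in\mathbb R^m$ be nonnegative, with pairwise disjoint supports that avoid the column indices of $Y$. Let $E$ have columns $y_j+Ab_j$. Then some $W$ satisfies*

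$$\operatorname{err}(W)\le\|E\|\|Y^+\|,\qquad\|W\|_F^2\le\bigl(1+\max_j\|b_j\|^2\bigr)\|Y^+\|_F^2.$$

*Proof.* Let $v_j^\top$ be row $j$ of $Y^+$. Give weight $v_j$ to the neuron with decoder column $y_j$. Give weight $-(b_j)_rv_j$ to each neuron $r$ in the support of $b_j$, and zero to the rest. Since $\phi(t)-\phi(-t)=t$,

$$f_W(x)=\sum_j\bigl[y_j\phi(v_j^\top x)+Ab_j\,\phi(-v_j^\top x)\bigr]=x+E\phi(-Y^+x).$$

Both bounds follow. ∎

We next describe one planted combination. Fix $\alpha,\epsilon>0$, put $s=\lfloor\alpha d\rfloor$, and let $G$ be a $d\times n$ standard Gaussian matrix with $n\ge\epsilon d^2$. Choose a uniformly random $s$-subset $S\subseteq[n]$. Let $\tilde c$ have independent uniform $[1,2]$ entries on $S$ and zeros elsewhere, and put $c=\tilde c/\|\tilde c\|$. For $\eta\in(0,1)$ and an independent $\zeta\sim\nu:=\mathcal N(0,I_d)$, set

$$y=-\sqrt{1-\eta^2}\,Gc+\eta\zeta.\tag{4.10}$$

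Unconditionally, $y\sim\nu$. Let $p_G$ be its conditional density given $G$, with respect to $\nu$. Put $\mathcal B=\{y:\|y\|^2\le2d\}$.

**Lemma 4.4.** *Suppose either that $\alpha<1$ and $\eta=d^{-b}$ with $0<b<\alpha/(1-\alpha)$ fixed, or that $\alpha>1$ and $\eta\in(0,1)$ is arbitrary. For all large $d$,*

$$\mathbb E_G\int_{\mathcal B}p_G^2\,d\nu\le C.$$

*In the second case, neither $C$ nor the required size of $d$ depends on $\eta$.*

Appendix B.2 contains the proof.

*Proof of Theorem 4.2.* **Parts (a) and (b).** Rescale the decoder to have standard Gaussian entries. Choose $\alpha<\gamma$, with $b<\alpha/(1-\alpha)$ in (a) and $\alpha>1$ in (b). Take $\eta$ as in Lemma 4.4. Choose $\epsilon>0$ with $(1+2\epsilon)\alpha+2\epsilon<\gamma$, and put

$$q=\lceil(1+2\epsilon)d\rceil,\qquad N=\lceil\sqrt d\rceil,\qquad m_0=qs+\lceil\epsilon d^2\rceil.$$

For large $d$, we have $m_0+qN\le m$. We build the decoder from a $d\times m_0$ standard Gaussian matrix $G$, followed by $q$ lists of $N$ columns each. Any remaining columns are independent Gaussians and receive zero encoder weights.

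*Planting.* At stage $j=1,\dots,q$, let $U_j=[m_0]\setminus\bigcup_{i<j}S_i$. Using fresh randomness, draw $(S_j,c_j,\zeta_j)$ as above with $S_j\subseteq U_j$, and define $y_j$ by (4.10).

These triples are independent of $G$. In particular, $G_{U_j}$ is a standard Gaussian matrix with at least $\epsilon d^2$ columns. The $c_j$ are orthonormal, so $y_1,\dots,y_q$ are independent with law $\nu$.

*Coupling.* Form a list $\tilde L_j$ by inserting $y_j$ at a uniform position among $N-1$ fresh samples from $\nu$. Condition on $G$ and all earlier stages, and write $p_j=p_{G_{U_j}}$. The list then has density $N^{-1}\sum_ip_j(t_i)$ with respect to $\nu^{\otimes N}$.

Split $p_j$ over $\mathcal B$ and its complement, and bound the first part by its variance. The conditional total variation distance from $\nu^{\otimes N}$ is at most

$$\frac12\Bigl(\frac1N\int_{\mathcal B}p_j^2\,d\nu\Bigr)^{1/2}+\int_{\mathcal B^c}p_j\,d\nu.$$

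By Lemma 4.4 and $\nu(\mathcal B^c)\le e^{-cd}$, its expectation is at most $Cd^{-1/4}$. Complete stage $j$ by a conditional maximal coupling. This gives a list $L_j$ with conditional law exactly $\nu^{\otimes N}$ and

$$\mathbb P(L_j\ne\tilde L_j)\le Cd^{-1/4}.$$

Each $L_j$ is independent of $G$ and the earlier lists. Hence $[G,L_1,\dots,L_q]$ has independent standard Gaussian entries, as required.

*Building the encoder.* Let $I=\{j:L_j=\tilde L_j\}$ and $Y=[y_1,\dots,y_q]$. By Markov's inequality, w.h.p. $|I|\ge q-d^{7/8}$. There are $e^{o(d)}$ subsets of $[q]$ this large. Fact A.1 and a union bound over them show that, w.h.p., $Y_I$ has rank $d$ and $\|Y_I^+\|\le C/\sqrt d$. The same fact gives $\|[\zeta_1,\dots,\zeta_q]\|\le C\sqrt d$.

For $j\in I$, the vector $y_j$ is a decoder column. Apply Lemma 4.3 to $Y_I$ with $b_j=\sqrt{1-\eta^2}\,c_j$. The columns of $E$ are $\eta\zeta_j$, so

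$$\min_{\|W\|_F\le C}\operatorname{err}(W)\le C\eta\tag{4.11}$$

with probability $1-o(1)$. This proves (a).

In (b), the constants and the failure probability are uniform in $\eta$. The events (4.11) depend only on the decoder and decrease as $\eta\downarrow0$. Their intersection has probability $1-o(1)$, and on it the minimum is zero.

**Part (c).** For $v\ne0$ and a Rademacher column $a$, conditioning on all but one coordinate gives $\mathbb P(\langle v,a\rangle=0)\le1/2$. Symmetry gives $\mathbb P(\langle v,a\rangle>0)\ge1/4$. By Fact A.5, w.h.p. every open halfspace through the origin contains at least $(1/4-o(1))m>d(d+1)$ columns. The columns therefore generate $\mathbb R^d$ as a cone even after any $d(d+1)$ of them are removed.

Choose a basis $y_1,\dots,y_d$ among the columns. By Carathéodory's theorem, we can successively write each $-y_j$ as a nonnegative combination of at most $d$ unused columns. Lemma 4.3 now applies with $E=0$. ∎

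### 4.3 Training loss and gradient descent

The input distribution in Theorem 4.1 has to depend on the encoder. For any fixed distribution, large weights can confine the error to a set of small probability.

**Theorem 4.3.** *Let $A$ be Gaussian, with $5d\le m\le\gamma d^2$ and $\gamma<1$ fixed. The following hold w.h.p.*

*(a) Every finite set of unit vectors is reconstructed exactly by some encoder.*

*(b) For every distribution whose support is the unit sphere, the loss $L(W)=\frac12\mathbb E\|x-f_W(x)\|^2$ has infimum zero, and $L(W(k))\to0$ forces $\|W(k)\|_F\to\infty$.*

*(c) Gradient descent on such an $L$, with any initialization and constant step size, satisfies $\sum_k\sqrt{L(W(k))}=\infty$. In particular, the loss cannot tend to zero at a linear rate.*

*Proof.* Split the columns into halves $I_+$ and $I_-$. By Fact A.4, w.h.p. each half generates $\mathbb R^d$ as a cone. Hence there are $c_r>0$ and $v_r\in\mathbb R^d$ with

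$$\sum_{r\in I_\pm}c_ra_r=0,\qquad\sum_{r\in I_\pm}a_rv_r^\top=I.$$

Rescale $c$ so that $c_r\ge\|v_r\|$ for all $r$. For a unit vector $u$ and $t>0$, put $w_r=v_r\pm tc_ru$ on $I_\pm$.

Let $x$ be a unit vector. If $|u^\top x|\ge1/t$, the preactivations are nonnegative on one half and nonpositive on the other, so $f_W(x)=x$. Otherwise $|w_r^\top x|\le2c_r$ for all $r$, and the error is bounded independently of $t$. Choose $u^\perp$ to miss the finite set, or to have probability zero, and let $t\to\infty$. This proves (a) and $\inf L=0$.

A bounded sequence with loss tending to zero would have a limit point with $\operatorname{err}(W)=0$, contradicting Theorem 4.1. This proves (b). Finally, $\|\nabla L(W)\|_F\le\|A\|\sqrt{2L(W)}$ for any convention $\phi'(0)\in[0,1]$. If the series in (c) converged, the iterates would be bounded with loss tending to zero, contradicting (b). ∎

## 5 Weight-tied Autoencoders

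It remains to bound the error of the untrained tied encoder. The next statement is a routine uniform version of [1, Lemma 7.1]; see also [2, 4].

**Theorem 5.1.** *For a Gaussian or Rademacher decoder, $W=(2d/m)A$ satisfies $\operatorname{err}(W)\le C\sqrt{d/m}$ w.h.p.*

*Proof.* Put $g_r=\sqrt d\,a_r$ and $X_r(x,y)=2\langle g_r,y\rangle\phi(\langle g_r,x\rangle)$. Then $\langle y,f_W(x)\rangle=m^{-1}\sum_rX_r(x,y)$, and symmetry gives $\mathbb EX_r(x,y)=\langle x,y\rangle$. On the product of two unit balls, $X_r(x,y)-X_r(x',y')$ has subexponential norm at most $C(\|x-x'\|+\|y-y'\|)$.

For $j\ge1$, take a $2^{-j}$-net of this product with at most $e^{Cjd}$ points. Use $\{(0,0)\}$ at level zero. Consider all pairs of points at levels $j-1$ and $j$ within distance $C2^{-j}$. By Fact A.3, with probability at least $1-e^{-jd}$, all their centered average increments are at most

$$C2^{-j}\bigl(\sqrt{jd/m}+jd/m\bigr)$$

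in magnitude. Sum along a chain of net points converging to $(x,y)$, and use $m\ge d$. ∎

*Proof of Theorem 2.1.* The case $\gamma>1$ follows from Theorem 4.2(b).

Let $\gamma<1/3$. Theorem 5.1 gives the upper bound on $\mathcal E(A)$. For the lower bound, use Theorem 4.1(c) when $m\le d^{3/2}/\log d$. Otherwise use Theorem 4.1(a) with $\alpha=1/3$, noting that powers of $\log d$ are then $(m/d)^{o(1)}$.

For $1/3\le\gamma<1$, we have $m/d=\Theta(d)$. Apply Theorems 4.1(a) and 4.2(a) with width parameters slightly above and below $\gamma$. Then let $\alpha\downarrow\gamma$ and $b\uparrow\gamma/(1-\gamma)$. ∎

## References

[1] T. V. Nguyen, R. K. W. Wong and C. Hegde. Benefits of jointly training autoencoders: An improved neural tangent kernel analysis. arXiv:1911.11983.

[2] S. Arora, Y. Liang and T. Ma. Why are deep nets reversible: A simple theory, with implications for training. arXiv:1511.05653.

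[3] Y. Cho and L. K. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

[4] C. Daskalakis, D. Rohatgi and M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. *NeurIPS*, 2020.

[5] S. S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

[6] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 2002.

[7] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inform. Theory*, 2010.

[8] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[9] C. O'Neill, A. Gumran and D. Klindt. Compute optimal inference and provable amortisation gap in sparse autoencoders. arXiv:2411.13117.

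[10] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.

[11] L. Rademacher and C. Shu. The smoothed complexity of Frank-Wolfe methods via conditioning of random matrices and polytopes. arXiv:2009.12685.

[12] A. Shevchenko, K. Kögler, H. Hassani and M. Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. arXiv:2212.13468.

[13] Y. Sun, P. Babu and D. P. Palomar. Regularized Tyler's scatter estimator: Existence, uniqueness, and algorithms. arXiv:1407.3079.

[14] B. Tinaz, C. Xie and M. Soltanolkotabi. When both layers learn: Training dynamics of representing linear models via ReLU networks. arXiv:2606.04476.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] J. G. Wendel. A problem in geometric probability. *Math. Scand.*, 1962.

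[17] X. Xie. The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492.

## Appendix A: Useful Facts

**Fact A.1** [8]. For $p\ge q$, all singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$.

**Fact A.2** (Gaussian isoperimetry [15]). If a closed set has standard Gaussian measure at least $1/2$, a standard Gaussian vector is at distance more than $t$ from it with probability at most $e^{-t^2/2}$.

**Fact A.3** (Bernstein [15]). An average of $m$ independent centered variables with subexponential norms at most $K$ has magnitude at most $CK(\sqrt{t/m}+t/m)$, with probability at least $1-2e^{-t}$.

**Fact A.4** [16]. The probability that $n$ independent standard Gaussian vectors fail to generate $\mathbb R^d$ as a cone is $\mathbb P(\operatorname{Bin}(n-1,1/2)\le d-1)$.

**Fact A.5** (Vapnik–Chervonenkis [15]). For $m$ i.i.d. points in $\mathbb R^d$, the largest difference between the empirical and true probabilities of an open halfspace has expectation at most $C\sqrt{d/m}$.

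**Fact A.6** [10]. For a Gaussian or Rademacher decoder, w.h.p. $\sigma_{\min}(A_S)\ge1/2$ for all $|S|\le cd/\log m$.

## Appendix B: Weakly-trained Autoencoders

### B.1 Conditioning of the decoder: proof of Lemma 4.1

Part (i) follows from Fact A.6 and from Fact A.3 with a union bound over pairs of columns.

For (ii), interlacing allows us to assume $|S|=s=\lfloor\alpha d\rfloor$. There are at most $(Cd)^s$ such sets. Put $c_0=(1-\sqrt\alpha)/2$, and let $\mathcal G$ be the set of $d\times s$ matrices with all singular values in $[c_0,3]$. By Fact A.1, $\mathbb P(A_S\in\mathcal G)\ge1/2$.

Take $K=2\sqrt{\log d}$. By Fact A.2, every $A_S$ is within Frobenius distance $K$ of $\mathcal G$, except with probability at most $(Cd)^se^{-dK^2/2}=o(1)$. On this event, $\|A_S\|\le K':=K+3$. The ordered vector of singular values is $1$-Lipschitz in Frobenius norm (Mirsky's inequality). Hence at most $4K^2/c_0^2$ singular values of $A_S$ lie below $c_0/2$.

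It remains to bound the smallest one. For $t\le1$, take a $(t/K')$-net of the unit sphere of $\mathbb R^s$ with at most $(3K'/t)^s$ points. If $\sigma_{\min}(A_S)\le t$ and $\|A_S\|\le K'$, some net point $v$ has $\|A_Sv\|\le2t$. For fixed $S$ and $v$, this has probability at most $(Ct)^d$. The union bound is at most

$$(Cd)^s(3K'/t)^s(Ct)^d\le(C_1K'd^\alpha t^{1-\alpha})^d.$$

The right side equals $2^{-d}$ for $t=(2C_1K'd^\alpha)^{-1/(1-\alpha)}$. Thus, w.h.p., every $A_S$ has full column rank and

$$\|A_S^+\|_F^2\le\frac{4s}{c_0^2}+\frac{4K^2}{c_0^2t^2}\lesssim d^{2\theta(\alpha)}.\qquad∎$$

### B.2 The planted density: proof of Lemma 4.4

Let $(S',c')$ be an independent copy of $(S,c)$, and put $\varrho=(1-\eta^2)\langle c,c'\rangle\in[0,1)$. Given $c$ and $c'$, form two vectors as in (4.10), with the same $G$ and independent noises. They are jointly Gaussian, each with law $\nu$, and have cross-covariance $\varrho I$. Evaluating their joint density at $(y,y)$ gives

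$$\mathbb E_Gp_G(y)^2=\mathbb E_{c,c'}\Bigl[(1-\varrho^2)^{-d/2}\exp\Bigl(\frac{\varrho\|y\|^2}{1+\varrho}\Bigr)\Bigr].$$

On $\mathcal B$, this is at most $\mathbb EF$, where $F=(1-\varrho)^{-d/2}e^{2d\varrho}$.

Let $k=|S\cap S'|$. The nonzero entries of $c$ and $c'$ lie in $[1/(2\sqrt s),2/\sqrt s]$. Together with $1-\langle c,c'\rangle=\|c-c'\|^2/2$, this gives

$$\varrho\le\frac{4k}s,\qquad1-\varrho\ge\frac{s-k}{4s}.\tag{B.1}$$

Also $\mathbb P(k=j)\le\binom sj(s/n)^j$. If $\alpha<1$, fix $\kappa\in(0,1)$ with $b(1-\alpha)<(1-\kappa)\alpha$. If $\alpha>1$, take $\kappa=1/2$.

**Small overlap.** Suppose $k\le(1-\kappa)s$. By (B.1), $-\log(1-\varrho)\le4\varrho/\kappa$, and hence $F\le e^{Ck}$. This part of $\mathbb EF$ is at most

$$\sum_j\binom sj(e^Cs/n)^j\le\exp(e^Cs^2/n)=O(1).$$

**Large overlap.** Suppose $k>(1-\kappa)s$. This event has probability at most $2^s(s/n)^{(1-\kappa)s}\le C^dd^{-(1-\kappa)s}$. Put $\Delta=\|c-c'\|$. Since $1-\varrho\ge\frac12\max(\eta,\Delta)^2$, we have $F\le C^d\max(\eta,\Delta)^{-d}$.

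Condition on $S,S',c'$. If $\Delta\le t$, then $\tilde c\in[1,2]^S$ lies in a fixed cylinder of length $4\sqrt s$ and radius $2t\sqrt s$. Its axis is the line through the restriction of $c'$ to $S$. The cylinder has volume at most $C^st^{s-1}$, so this also bounds the conditional probability that $\Delta\le t$. Integrating,

$$\mathbb E\bigl[\max(\eta,\Delta)^{-d}\mid S,S',c'\bigr]\le1+d\,C^s\int_\eta^1t^{s-d-2}\,dt\le C^d\max\{1,\eta^{-(d-s+2)}\}.$$

The large-overlap contribution is therefore at most

$$C^dd^{-(1-\kappa)s}\max\{1,\eta^{-(d-s+2)}\}.$$

If $\alpha<1$, this tends to zero by the choice of $\kappa$. If $\alpha>1$, the maximum equals one for large $d$, so it tends to zero uniformly in $\eta$. ∎
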